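# A 0.06 Barrier for Well-Supported Nash Equilibria in Bimatrix Games under ETH for PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming the exponential-time hypothesis for $\mathsf{PPAD}$, we prove that computing an $\varepsilon$-well-supported Nash equilibrium of a bimatrix game with payoffs in $[0,1]$ requires quasi-polynomial time for every fixed $\varepsilon<0.06$. For symmetric games, the same holds for every fixed $\varepsilon<0.03$. The lower bound of Rubinstein (2016) holds for an unspecified small constant, and the best published polynomial-time guarantee is $1/2+\delta$. The reduction starts directly from End-of-Line and uses neither a Brouwer function nor a PCP theorem.

## 1 Introduction

Finding a Nash equilibrium of a bimatrix game is $\mathsf{PPAD}$-complete (Daskalakis, Goldberg and Papadimitriou, 2009; Chen, Deng and Teng, 2009), and two additive relaxations have been studied since. In an *$\varepsilon$-approximate Nash equilibrium*, each player's mixed strategy is within $\varepsilon$ of a best response. In an *$\varepsilon$-well-supported Nash equilibrium* ($\varepsilon$-WSNE), this holds for every pure strategy played with positive probability. For fixed $\varepsilon>0$ and payoffs in $[0,1]$, both can be found in time $n^{O(\log n)}$ (Lipton, Markakis and Mehta, 2003; Kontogiannis and Spirakis, 2010). For each notion, the basic question is which errors can be reached in polynomial time.

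Algorithms have made steady progress on this question. Soleymani, Jaillet and Farina (2026) recently reached $1-1/\sqrt2+\delta$ for approximate equilibria of symmetric games. They close by asking about hardness and about the optimal threshold. For well-supported equilibria, the best published guarantee is $1/2+\delta$, both for symmetric games (Czumaj, Fasoulakis and Jurdziński, 2014) and in general (Deligkas, Fasoulakis and Markakis, 2023).

**The missing lower bound.** Rubinstein (2016) proved that some constant error requires quasi-polynomial time under the exponential-time hypothesis (ETH) for $\mathsf{PPAD}$. His reduction passes through error-correcting codes, holographic proofs, a Brouwer function and an imitation game, and its constant is left unspecified. To our knowledge, no numerical constant has been published for either additive notion in unconstrained bimatrix games. The known algorithms therefore have no lower bound to be compared with.

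**Our contribution.** We give such a bound for well-supported equilibria. Under ETH for $\mathsf{PPAD}$, their polynomial-time threshold lies in $[0.06,\,0.5]$, so the best published algorithm is within a factor of nine of optimal. For symmetric games the threshold lies in $[0.03,\,0.5]$. These constants concern the well-supported notion only.

### 1.1 Our Results

The main theorem is an unconditional reduction.

**Theorem 1.1 (Main result).** *Fix $\varepsilon<0.06$. Given an End-of-Line instance of size $N$, one can construct in time $2^{O(\sqrt N\log N)}$ an $n\times n$ bimatrix game with payoffs in $[0,1]$ and $n=2^{\Theta(\sqrt N\log N)}$, with the following property. From any $\varepsilon$-WSNE, a solution of the instance can be recovered in time polynomial in $n$ and the bit length of the equilibrium.*

Thus a polynomial-time algorithm for such an error would solve End-of-Line in time $2^{O(\sqrt N\log N)}$. Under the standard hypothesis, the theorem gives a nearly optimal time bound.

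**Corollary 1.2.** *Assume ETH for $\mathsf{PPAD}$. For every fixed $\varepsilon<0.06$, computing an $\varepsilon$-WSNE of an $n\times n$ game with payoffs in $[0,1]$ requires time $n^{\log n/(\log\log n)^{O(1)}}$.*

**Corollary 1.3.** *Assume ETH for $\mathsf{PPAD}$. The same time bound holds for symmetric games $(A,A^\top)$ and every fixed $\varepsilon<0.03$, whether or not the output must be symmetric.*

### 1.2 Technical Overview and Proof Strategy

**The line game.** We first build an exponentially large game directly on a system of paths and cycles. The row player chooses a vertex or rests. The column player chooses an arc, which invites the row player to move one step forward or backward, or invites her to return to the start.

Resting pays more than half of the maximum, so the vertices in the row player's support lie on one edge. The column player moves forward when the row player rarely rests, backward when she sometimes rests, and restarts when she mostly rests. The payoffs form a small integer table. Every well-supported equilibrium with error below $1/7$ of the payoff range uses an end of a path other than the known start.

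**Rows and columns.** To shrink the game, we encode vertices and edges by bivariate polynomials of degree $O(\sqrt N)$. The row player announces a constant number of rows of a polynomial, and the column player a constant number of columns. Incidence is tested where these cross. If both players choose their positions unpredictably, almost every pair that passes the test comes from a short list of true vertices and edges. This step loses an arbitrarily small amount in the error.

**Traps.** To make positions unpredictable, each player also names a small set of positions. She is rewarded if the opponent's position lies in this set, and the opponent then receives nothing.

At an error as large as $0.06$, traps cannot eliminate predictable play. We show that they keep its probability below $2/5$. A deviating player can trap essentially all of this part and collect the maximum payoff on it. The remaining $3/5$ of the probability must therefore form a well-supported equilibrium of the line game, with error larger by a factor of about $5/3$.

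## 2 Related Work

Babichenko, Papadimitriou and Rubinstein (2016) formulated ETH for $\mathsf{PPAD}$. They derived quasi-polynomial hardness from it and a PCP conjecture for $\mathsf{PPAD}$, and Rubinstein (2016) removed the conjecture. A preprint of OpenAI (2026) reports a proof of the conjecture, which we do not use. Golowich (2026) treats errors tending to zero. Deng, Li, Wang and Zhang (2026) amplify hardness to every error below one by increasing the number of players.

Explicit constants are known for neighboring problems. Deligkas, Fearnley and Savani (2018) obtain errors approaching $1/8$ for equilibria subject to welfare constraints. Deligkas, Fearnley, Hollender and Melissourgos (2022) show that $1/3$ is the threshold for well-supported equilibria of two-action polymatrix games. On the algorithmic side, Li and Li (2026) reach about $0.31$ for approximate equilibria of general bimatrix games.

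Several ingredients below adapt earlier ideas:

- Moving forward on a path, backward next to it, and toward the start elsewhere is the design of Hirsch, Papadimitriou and Vavasis (1989).
- Strategies of about $\sqrt N$ bits come from birthday repetition (Aaronson, Impagliazzo and Moshkovitz, 2014).
- Traps are a version of the hide-and-seek game of Althöfer (1994), which Babichenko et al. also use.
- Making End-of-Line local by reversible computation follows Bennett (1973) and Rubinstein (2016).
- The certificates follow the protocol of Aaronson and Wigderson (2009).
- Extracting a list of polynomials by repeated removal is standard in low-degree testing (Raz and Safra, 1997).

The new parts are the line game and the analysis that carries a constant fraction of its gap through the compression.

## 3 Preliminaries

In a bimatrix game $(R,C)$, the *regret* of a pure row strategy $i$ against a mixed strategy $q$ is
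$$\operatorname{reg}(i)=\max_{i'}R(i',q)-R(i,q).$$
Column regrets are defined in the same way. A profile is a $\gamma$-WSNE if every supported pure strategy has regret at most $\gamma$. We work with unnormalized payoffs and rescale at the end.

An *End-of-Line* instance consists of circuits $\mathrm{Succ},\mathrm{Pred}:\{0,1\}^k\to\{0,1\}^k$ of total size $N\ge k$ with $\mathrm{Pred}(0)=0\ne\mathrm{Succ}(0)$. A solution is a string $u$ with $\mathrm{Pred}(\mathrm{Succ}(u))\ne u$, or a string $u\neq0$ with $\mathrm{Succ}(\mathrm{Pred}(u))\ne u$. *ETH for $\mathsf{PPAD}$* states that finding a solution requires time $2^{N/(\log N)^{O(1)}}$.

We use the following form of the bivariate testing theorem.

**Lemma 3.1 (Polishchuk and Spielman, 1994).** *Let $\mathbb F$ be a finite field with $|\mathbb F|>4m$, and let $\tau\le1/16$. Let $A,B:\mathbb F^2\to\mathbb F$ be such that every $A(a,\cdot)$ and every $B(\cdot,b)$ is a polynomial of degree less than $m$. Suppose $A$ and $B$ differ on less than a $\tau$ fraction of $\mathbb F^2$. Then some polynomial $f$ of degree less than $m$ in each variable differs from $A$ on less than a $2\tau$ fraction.*

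## 4 The Line Game

A *line system* consists of finitely many vertices and edges, subject to three conditions.

- Every edge has at most one left endpoint and at most one right endpoint.
- Every vertex is the left endpoint of exactly one edge and the right endpoint of exactly one edge, and all cycles have length at least four.
- A distinguished edge $e_0$ has no left endpoint and has a right endpoint $o$.

An edge other than $e_0$ that lacks an endpoint is called *terminal*. We also add a dummy vertex and a dummy edge, both written $\bot$. They are incident to nothing, and the dummy edge is not terminal.

In the *line game* $(R^0,C^0)$, the row player chooses a vertex or $\mathsf{rest}$. The column player chooses $\mathsf{start}$ or an *arc*, which is an edge together with one of the four types below. A forward arc has its tail at the left endpoint and its head at the right endpoint. A backward arc is oriented the other way. Each entry lists the row player's payoff first.

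| Type of arc | $\mathsf{rest}$ | tail | head | other vertex |
|---|---|---|---|---|
| narrow forward | $9,\ 2$ | $11,\ 14$ | $14,\ 4$ | $0,\ 4$ |
| wide forward | $9,\ 0$ | $11,\ 12$ | $14,\ 12$ | $0,\ 2$ |
| narrow backward | $9,\ 12$ | $11,\ 12$ | $14,\ 2$ | $0,\ 2$ |
| wide backward | $9,\ 10$ | $11,\ 10$ | $14,\ 10$ | $0,\ 0$ |

Against $\mathsf{start}$, the payoffs are $(12,14)$ for $\mathsf{rest}$, $(14,4)$ for $o$, and $(0,4)$ for any other vertex. We write $F(z)$ and $B(z)$ for the narrow forward and narrow backward arcs with tail $z$.

No column strategy pays two distinct nonadjacent vertices. Hence, against any mixed strategy,
$$\mathsf{rest}\text{ earns at least }9,\qquad\text{two distinct nonadjacent vertices earn at most }14\text{ in total}.\tag{4.1}$$

**Lemma 4.1.** *In every $\gamma$-WSNE of the line game with $\gamma<2$, some supported arc lies on a terminal edge.*

*Proof.* Suppose not. By (4.1), every supported vertex earns more than $7$. So $\bot$ is unsupported, and the supported vertices are pairwise adjacent.

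If no vertex is supported, the row player rests and only $\mathsf{start}$ can be supported. Then $o$ beats $\mathsf{rest}$ by $2$, a contradiction. Hence the supported vertices are $x$ and $y$, where either $x=y$, or $x$ and $y$ are the left and right endpoints of an edge. Let $W$ be the wide backward arc on an edge containing both. It earns exactly $10$.

*Step 1: every supported narrow arc has a supported tail, and every supported wide arc has two supported endpoints.* Consider a narrow arc without a supported tail, or a wide arc without a supported endpoint. If it is backward, $\mathsf{start}$ beats it by at least $2$. If it is forward, it earns at most $4$, and $W$ beats it. A wide arc with exactly one supported endpoint $z$ earns exactly $2$ less than the narrow arc of the same direction with tail $z$.

*Step 2: some forward arc is supported.* Suppose not.

If $y=o$, then $x=o$, and only $\mathsf{start}$ and $B(o)$ can be supported. Against both, $o$ beats $\mathsf{rest}$ by $2$, so the row player plays $o$. Then $F(o)$ beats both column strategies by at least $2$, a contradiction.

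If $y\ne o$, let $w$ be the probability of arcs with tail $y$, $w'$ that of the other arcs, and $\sigma$ that of $\mathsf{start}$. The vertex $y$ earns $11w$, so $w>0$. The edge to the left of $y$ is therefore not terminal, and it has a left endpoint $y^-$. This vertex earns at least $14w+11w'$, and $\mathsf{rest}$ earns $9w+9w'+12\sigma$. Mixing the two with weights $5/6$ and $1/6$ gives
$$\operatorname{reg}(y)\ge \tfrac{13}{6}w+\tfrac{64}{6}w'+2\sigma\ge2,$$
again a contradiction.

*Step 3: $\mathsf{start}$ is unsupported.* The average of $\mathsf{start}$ and a supported wide forward arc earns $7$ against $\mathsf{rest}$ and $8$ against $x$ and $y$. This is at least $2$ less than $W$ earns.

The average of $\mathsf{start}$ and $F(z)$ earns $8,9,4$ against $\mathsf{rest}$, $z$, and the other supported vertex, if there is one. The average of $W$ and $B(z)$ earns $11,11,6$. So $\mathsf{start}$ cannot be supported together with any forward arc.

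*Step 4: some backward arc is supported.* Otherwise, let $w$ be the probability of arcs with tail $x$. Then $x$ earns $11w$, so $w>0$ and $x$ has a right neighbor. That neighbor earns $14w+11(1-w)$, which gives $\operatorname{reg}(x)\ge3$.

*Step 5: the contradiction.* Against vertices, each backward arc earns exactly $2$ less than a forward arc: the one with the same tail if it is narrow, and the one on the same edge if it is wide. By Step 4, $\mathsf{rest}$ is therefore supported.

If $x\ne y$, the average of $B(x)$ and $F(y)$ earns $7,8,8$ against $\mathsf{rest},x,y$. Comparing with $W$, these two arcs are not both supported. By Step 1, some vertex is then an endpoint of all supported arcs. By Step 3, it earns at least $11$ while $\mathsf{rest}$ earns $9$, a contradiction. ∎

We also need a bound that holds away from equilibrium. It says that the column player has a good reply unless the row player has large average regret.

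**Lemma 4.2.** *For any profile $(p,q)$ of the line game, let $G=\sum_ip_i\operatorname{reg}(i)$ and $v=\max_jC^0(p,j)$. Then $v\ge4$ and $v+3G\ge10$.*

*Proof.* The strategy $\mathsf{start}$ gives $v\ge 4$. For the second bound, it suffices to find a mixed column strategy $q'$ with
$$C^0(i,q')+3\operatorname{reg}(i)\ge10\quad\text{for every row strategy }i.\tag{4.2}$$
Let $x$ be a vertex with the largest payoff against $q$, and call this payoff $w$. If $w\le7$, take $q'=\mathsf{start}$.

Otherwise put $\theta=\min\{1,(w-7)/2\}$. By (4.1):

- every vertex has regret at least $2-2\theta$;
- every vertex other than $x$ and its neighbors $x^\pm$ has regret at least $2+2\theta$;
- if both neighbors exist, their regrets sum to at least $4$.

Let $q'$ give weight $1-\theta$ to $\mathsf{start}$, and weights $\theta_-,\theta_+$ with sum $\theta$ to the wide backward arcs on the two edges at $x$. Then (4.2) holds for every strategy other than $x^\pm$. For $x^\pm$ it reads
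$$10\theta_\pm\ge 6+4\theta-3\operatorname{reg}(x^\pm).$$
Each right-hand side is at most $10\theta$, and their sum is at most $8\theta$. So suitable weights exist. ∎

## 5 Encoding the Line by Rows and Columns

### 5.1 A Line System with Local Steps

At a constant-factor cost in size, assume that both circuits consist of NAND and copy gates of bounded fan-out, and that their outputs are distinct copy gates feeding no other gate.

Introduce a variable for each internal gate and two registers $X,Y$ of $k$ variables. The register $X$ is the input of Succ and the output of Pred. The register $Y$ is the output of Succ and the input of Pred.

At each time $t$ of a cyclic schedule $\mathbb Z_T$, every variable is *free* (either bit), *idle* (zero), or *computed* (equal to the value of its gate). The first half of the schedule starts with $X$ free and everything else idle. It has three phases.

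1. One at a time, in topological order, the internal gates of Succ, then $Y$, then the internal gates of Pred become computed.
2. In a single *switch*, $Y$ becomes free and $X$ becomes computed.
3. One at a time, in reverse topological order, the internal gates of Succ, then $X$, then the internal gates of Pred become idle.

Now $Y$ is free and everything else is idle. The second half is the same, with $X$ and $Y$ exchanged and both circuits replaced by the identity.

A *configuration* is a time together with an assignment that obeys all statuses at that time. It is determined by the time and the free register. A *step* is a pair of configurations at times $t$ and $t+1$ whose assignments agree, except possibly on the one variable whose status changes. At a switch, they must agree everywhere.

We take configurations as edges and steps as vertices. A step is the right endpoint of its earlier configuration and the left endpoint of its later one. Let $e_0$ be the configuration just after the first switch with $Y=0$.

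**Lemma 5.1.** *This is a line system, and the free register of every terminal edge is a solution of the End-of-Line instance.*

*Proof.* When a variable changes between idle and computed, no computed variable depends on it. Such a change therefore pairs the configurations at the two times bijectively. The second switch does so as well.

Just before the first switch, the configuration with $X=u$ has a right endpoint exactly when $\mathrm{Pred}(\mathrm{Succ}(u))=u$. Just after it, the configuration with $Y=u$ has a left endpoint exactly when $\mathrm{Succ}(\mathrm{Pred}(u))=u$. The latter condition fails for $u=0$. Finally, every cycle has length divisible by $T\ge4$. ∎

### 5.2 Polynomials and Certificates

For a variable $z$, let $D(z)$ consist of $z$ and the inputs of the gates that compute it. These sets have bounded size, and each variable lies in boundedly many of them. We lay them out in an array.

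Color the variables greedily with $O(1)$ colors so that the members of each $D(z)$ have distinct colors. Split the color classes into $O(\sqrt N)$ groups of size at most $\sqrt N$, and assign one row to each group. Each $D(z)$ then shares a row with $O(\sqrt N)$ other such sets. Assign the sets greedily to $O(\sqrt N)$ columns, so that sets sharing a row get different columns.

For each $z'\in D(z)$, store a copy of $z'$ in the row of $z'$ and the column of $D(z)$. No cell is used twice. The copy of $z$ in the column of $D(z)$ is its *home cell*.

This gives an $m\times m$ array with $m=O(\sqrt N)$. Take its entries in a prime field $\mathbb F$, specified in Section 6, and index it by $H=\{1,\dots,m\}\subseteq\mathbb F$. We attach two equations to each cell $(\alpha,\beta)$.

- The linear equation $\Phi_{\alpha\beta}=0$ says that the cell equals the home cell of its variable, or is zero if it is unused. It involves only row $\alpha$.
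- The equation $\Psi^t_{\alpha\beta}=0$ expresses the status of $z$ at time $t$ if the cell is the home of $z$, and is trivial otherwise. The three statuses are written $z^2-z=0$, $z=0$, and $z-\mathrm{gate}=0$. This equation has degree at most two and involves only column $\beta$.

Identify an array with its interpolating polynomial $f(a,b)$ of degree less than $m$ in each variable. The edges are then the pairs $(t,f)$ that satisfy $\Phi$ and $\Psi^t$.

Let $\Delta_t$ be the indicator array of the copies of the variable that changes status after time $t$. At a switch, let $\Delta_t=0$. In both cases $\Delta_t$ satisfies $\Phi$. The vertices are the triples $(t,\xi,f)$ for which both $(t,f)$ and $(t+1,f+\xi\Delta_t)$ are edges. Here and below, $\xi\in\{-1,0,1\}$, and $\xi=0$ at a switch.

With $L_\alpha$ the Lagrange basis on $H$, define
$$\Phi[f](a,b)=\sum_{\alpha,\beta\in H}L_\alpha(a)L_\beta(b)\,\Phi_{\alpha\beta}\big(f(a,\cdot)|_H\big),$$
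$$\Psi^t[f](a,b)=\sum_{\alpha,\beta\in H}L_\alpha(a)L_\beta(b)\,\Psi^t_{\alpha\beta}\big(f(\cdot,b)|_H\big).$$
Both have degree less than $3m$ in each variable. The value $\Phi[f](a,b)$ can be computed from the single row $f(a,\cdot)$. The value $\Psi^t[f](a,b)$ can be computed from the single column $f(\cdot,b)$.

**Lemma 5.2.** *If $f$ satisfies $\Phi$, then $\Phi[f](\cdot,b)$ vanishes on $H$ for every $b\in\mathbb F$. Otherwise this holds for fewer than $m$ values of $b$. The same is true of $\Psi^t$ and the polynomials $\Psi^t[f](a,\cdot)$.*

*Proof.* For $\alpha\in H$, the polynomial $\Phi[f](\alpha,\cdot)$ has degree less than $m$. It interpolates the values of $\Phi_{\alpha\beta}$, for $\beta\in H$, on row $\alpha$ of $f$. It is zero exactly when all these equations hold. The other case is symmetric. ∎

### 5.3 Pieces and the Incidence Test

Let $K$ be a constant. A *certificate* is a univariate polynomial of degree less than $3m$ that vanishes on $H$.

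A *row piece* consists of a label $(t,\xi)$, an index $a\in\mathbb F^K$, polynomials $g_1,\dots,g_K$ of degree less than $m$, and certificates $\varphi_0,\varphi_1$. The *honest piece* of a vertex $(t,\xi,f)$ at index $a$ has
$$g_i=f(a_i,\cdot),\qquad \varphi_\ell=\Psi^{t+\ell}[f+\ell\xi\Delta_t](a_1,\cdot)\quad(\ell=0,1).$$

A *column piece* consists of a time $t'$, an index $b\in\mathbb F^K$, polynomials $h_1,\dots,h_K$ of degree less than $m$, and a certificate $\chi$. The honest piece of an edge $(t',f)$ at index $b$ has
$$h_j=f(\cdot,b_j),\qquad\chi=\Phi[f](\cdot,b_1).$$

For $d\in\{0,1\}$, put $g_i^d=g_i+d\xi\Delta_t(a_i,\cdot)$. Two pieces *pass the test on side $d$* if the following hold.

- **(T1)** We have $t'=t+d$, and $g_i^d(b_j)=h_j(a_i)$ for all $i,j$.
- **(T2)** The value $\chi(a_1)$ equals the value of $\Phi[\cdot](a_1,b_1)$ computed from the row $g_1^d$.
- **(T3)** For $\ell=0,1$, the value $\varphi_\ell(b_1)$ equals the value of $\Psi^{t+\ell}[\cdot](a_1,b_1)$ computed from the column $h_1+(\ell-d)\xi\Delta_t(\cdot,b_1)$.

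A pair passes on at most one side. Honest pieces of an edge and its right endpoint always pass on side $0$. Those of an edge and its left endpoint always pass on side $1$.

## 6 The Compressed Game

Fix a small $\delta>0$, depending only on $\varepsilon$. The other constants are chosen in the following order.

1. Set $J=\lceil1/\delta\rceil$, $\Lambda=J^{J+1}$ and $\tau=\delta^4/(32\Lambda)$.
2. Choose $K$ with $(1-\tau)^K<\delta^4/(4\Lambda^2)$.
3. Choose $\omega>0$ sufficiently small in terms of $\delta,\Lambda,K$.
4. Choose a prime field with $3\Lambda m/\omega\le|\mathbb F|=O(m)$.

A *box* is a product set in $\mathbb F^K$. A *$0$-net* is a union of at most $1/\omega$ boxes whose densities sum to at most $1/\Lambda$. A *$j$-net* is a union of at most $J^j$ $0$-nets. A *trap* is a sequence $(U_1,\dots,U_J)$ in which $U_j$ is a $j$-net. Each $U_j$ has density at most $\delta$.

In the compressed game $(R,C)$, the row player chooses a trap and either $\mathsf{rest}$ or a row piece. The column player chooses a trap and either $\mathsf{start}$ or a column piece with one of the four arc types.

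Each player is then assigned an independent uniform *level* $j\in\{1,\dots,J\}$. She is *caught* if she plays a piece whose index lies in the set $U_j$ of the opponent's trap. The payoffs are the expectations, over the two levels, of the following outcome.

- If exactly one player is caught, she receives $0$ and her opponent receives $20$. If both are caught, both receive $0$.
- Otherwise the payoffs of the line game apply. Against a column piece, a row piece counts as the right endpoint if the test passes on side $0$, as the left endpoint if it passes on side $1$, and as another vertex if it fails. Against $\mathsf{start}$, a row piece counts as $o$ exactly when it is an honest piece of $o$.

By inspection of the table, every outcome satisfies
$$R+C/2\le20,\qquad C+R/2\le20.\tag{6.1}$$

There are $|\mathbb F|^{O(m)}$ pieces and $2^{O(|\mathbb F|)}$ traps. So the game can be written down in time $2^{O(\sqrt N\log N)}$. By duplicating strategies, we may take it to be $n\times n$ with $n=2^{\Theta(\sqrt N\log N)}$. Below, *efficient* means polynomial in $n$ and the bit length of the given profile.

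## 7 Analysis of the Compressed Game

We first decode distributions whose indices are unpredictable. We then show that most of the probability in a well-supported equilibrium is of this kind, and apply Lemma 4.1.

### 7.1 Decoding Spread Distributions

A measure of total mass at most one on pieces is *spread* if, for every box of density $\rho$, the pieces with index in that box have mass at most $\Lambda\rho+\omega$. Restrictions of spread measures are spread. By the choice of $\mathbb F$,
$$\text{a given coordinate of the index lies in a given set of size at most }3m\text{ with mass at most }2\omega.\tag{7.1}$$

Fix a side $d$, and regard a row piece as having time $t+d$ and rows $g_i^d$. Write $s\sim c$ if the row piece $s$ and the column piece $c$ satisfy (T1). A piece *fits* a pair $(t',f)$ if it has time $t'$ and its $K$ polynomials are the corresponding rows or columns of $f$.

**Lemma 7.1.** *Let $\mathcal P$ and $\mathcal Q$ be spread measures on row pieces and column pieces. Suppose the pairs with $s\sim c$ have $\mathcal P\times\mathcal Q$-mass at least $\delta$. Then one can efficiently find $(t',f)$ such that the column pieces fitting it have mass at least $\delta^4/4$.*

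*Proof.* For a column piece $c$, a coordinate $i$ and $\alpha\in\mathbb F$, put
$$w_g=\mathcal P\{s:\ s\sim c,\ a_i=\alpha,\ g_i^d=g\}.$$
Let $A_c^i(\alpha,\cdot)$ be a polynomial $g$ that maximizes $w_g$, and let $\nu=\sum_gw_g-\max_gw_g$. Say that $s$ *follows* $c$ if $g_i^d=A_c^i(a_i,\cdot)$ for all $i$.

We have $\nu^2\le\sum_{g\ne g'}w_gw_{g'}$. A column piece can agree with two different polynomials for the same row only if $b_1$ is a root of their difference. So (7.1) gives
$$\int\nu^2\,d\mathcal Q\le2\omega\,\mathcal P\{a_i=\alpha\}^2.$$
Apply Cauchy–Schwarz and sum over $\alpha$ and $i$. The pairs in which $s\sim c$ but $s$ does not follow $c$ then have mass at most $K\sqrt{2\omega}$. Define column tables $B_s^i$ and the relation "$c$ follows $s$" symmetrically. The same bound holds for them.

By two more applications of Cauchy–Schwarz, the quadruples $(s_0,s,c_0,c)$ in which both row pieces agree with both column pieces have mass at least $\delta^4$. Hence there are $s_0,c_0$ for which the set
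$$Z=\{(s,c):\ s\sim c,\ s_0\sim c,\ s\text{ follows }c_0,\ c\text{ follows }s_0\}$$
has mass at least $\delta^4-2K\sqrt{2\omega}\ge\delta^4/2$. All pieces occurring in $Z$ have the same time $t'$.

Let $\Gamma_i\subseteq\mathbb F^2$ be the set on which $A_{c_0}^i=B_{s_0}^i$, and let $\theta_i$ be its density. Every pair in $Z$ has $(a_i,b_i)\in\Gamma_i$ for all $i$. When either index is fixed, this condition defines a box for the other. Applying spreadness first to $\mathcal P$ and then to $\mathcal Q$ gives
$$\delta^4/2\le\omega+\Lambda\Big(\omega+\Lambda\prod_i\theta_i\Big).$$
Thus $\prod_i\theta_i\ge\delta^4/(4\Lambda^2)$, and some $\theta_i$ exceeds $1-\tau$.

For this $i$, Lemma 3.1 provides a polynomial $f$. Two distinct rows differ on more than half of $\mathbb F$, so $A^i_{c_0}(\alpha,\cdot)=f(\alpha,\cdot)$ for all but a $4\tau$ fraction of $\alpha$. Apart from mass $4\Lambda\tau+\omega$, the pairs in $Z$ therefore have $g_i^d=f(a_i,\cdot)$.

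If $c$ does not fit $(t',f)$, such a pair requires $a_i$ to be a root of a nonzero polynomial $h_j-f(\cdot,b_j)$. By (7.1), these pairs have mass at most $2\omega$. So the column pieces that fit have mass at least
$$\delta^4/2-4\Lambda\tau-3\omega\ge\delta^4/4.$$

To find $(t',f)$, try every time, every $c_0$, every $i$, and every set of $m$ rows of $A^i_{c_0}$ to interpolate. Keep the best candidate. There are at most $2^{|\mathbb F|}$ sets of rows, so this is efficient. ∎

Given a list $E^*$ of edges that begins with $e_0$, we *decode* pieces as follows. A column piece is decoded to the first edge of $E^*$ of which it is an honest piece. A row piece is decoded to the first endpoint of an edge of $E^*$ of which it is an honest piece. All other pieces are decoded to $\bot$.

**Lemma 7.2.** *Given spread $\mathcal P$ and $\mathcal Q$, one can efficiently find a list $E^*$ of $O(\delta^{-4})$ edges with the following property. Outside a set of pairs of mass $3\delta$, the outcome of the test equals the incidence relation between the decoded vertex and edge.*

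*Proof.* For each side $d$ separately, apply Lemma 7.1, remove all row and column pieces that fit the resulting $(t',f)$, and repeat. After at most $4/\delta^4$ rounds, the remaining pairs with $s\sim c$ have mass less than $\delta$. Let $E^*$ consist of $e_0$ and those listed pairs $(t',f)$ that are edges.

Fix a pair $(t',f)$ listed for side $d$. By (7.1), the pairs $s\sim c$ in which exactly one piece fits it have mass at most $4\omega$.

Now consider pairs in which both pieces fit it and the test passes. Put $f_\ell=f+(\ell-d)\xi\Delta_t$. Conditions (T2) and (T3) say that
$$\chi(a_1)=\Phi[f](a_1,b_1),\qquad \varphi_\ell(b_1)=\Psi^{t+\ell}[f_\ell](a_1,b_1).$$
Fix one piece and apply (7.1) to the other. Outside mass $6\omega$, these equalities imply the polynomial identities
$$\chi=\Phi[f](\cdot,b_1),\qquad\varphi_\ell=\Psi^{t+\ell}[f_\ell](a_1,\cdot).$$

Certificates vanish on $H$, and $\xi$ takes at most three values. By Lemma 5.2 and (7.1), outside a further mass $14\omega$, the polynomial $f$ satisfies $\Phi$ and each $f_\ell$ satisfies $\Psi^{t+\ell}$. By linearity, each $f_\ell$ also satisfies $\Phi$. So $(t,\xi,f_0)$ is a vertex, $(t',f)$ is its edge on side $d$, and both pieces are honest.

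Two distinct edges, or two distinct vertices, share an honest piece for fewer than $m$ values of the first index coordinate. The pieces that are honest for two candidates in the decoding therefore have mass $O(\delta^{-8}\omega)$.

In total, the pairs that pass the test without the corresponding decoded incidence have mass at most $2\delta+O(\delta^{-8}\omega)\le3\delta$. Conversely, if the decoded objects are incident, then both pieces are honest and the test passes on the corresponding side. ∎

### 7.2 Bounding the Predictable Mass

Fix a $\gamma$-WSNE $(P,Q)$ of the compressed game, where $\gamma=20\varepsilon<6/5$. From now on, $O(\cdot)$ hides absolute constants.

A *copy* is a pure strategy together with a level. Each mixed strategy induces a distribution on copies, with the level uniform. The outcome of a pair of copies is deterministic.

**Lemma 7.3.** *The copies of each player can be efficiently divided into* tame *and* wild *ones so that:*

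1. *the measure on pieces induced by the tame copies is spread;*
2. *every trap catches tame copies of total mass at most $\delta$;*
3. *some trap catches all wild copies except for mass $\delta$.*

*Proof.* Start from the empty set. As long as some box has uncovered mass exceeding $\Lambda\rho+\omega$, where $\rho$ is its density, add that box. The total mass is one, so the resulting set $W_0$ is a $0$-net.

For $j=1,\dots,J$, obtain $W_j$ from $W_{j-1}$ by adding $j$-nets of uncovered mass exceeding $1/J$ for as long as possible. At most $J-1$ are added. By induction, $W_j$ is a $(j+1)$-net. All these searches can be done exhaustively.

Call a copy of level $j$ wild if it plays a piece with index in $W_j$, and tame otherwise. The stopping rules give the first two properties. The trap $(W_0,\dots,W_{J-1})$ misses a wild copy of level $j$ only if its index lies in $W_j\setminus W_{j-1}$. For each index, this happens for at most one $j$. ∎

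Let $\lambda$ and $\mu$ be the wild masses of the row and column players. Apply Lemma 7.2 to the tame measures. Decoding the tame copies and normalizing gives a profile $(p,q)$ of the line game. If a player has no tame mass, choose her strategy arbitrarily.

Let $u=\max_iR^0(i,q)\ge9$, and let $v$ and $G$ be as in Lemma 4.2. Write $b_R$ and $b_C$ for the best-response payoffs in the compressed game. We record three estimates.

*Tame pairs.* By Lemma 7.2 and Lemma 7.3(2),
$$\text{outside mass }5\delta,\text{ pairs of tame copies receive their decoded payoffs}.\tag{7.2}$$

*Deviations.* A player can choose a best response in the line game, other than a dummy, and combine it with the trap of Lemma 7.3(3). If this response is a vertex or an arc, she uses its honest piece at a uniformly random index. She is caught with probability at most $\delta$.

When she is not caught, she earns at least her decoded payoff against every tame copy. Indeed, incident honest pieces pass the test, and passing the test never lowers a payoff in the table. Hence
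$$b_R\ge20\mu+(1-\mu)u-O(\delta),\qquad b_C\ge20\lambda+(1-\lambda)v-O(\delta).\tag{7.3}$$

*Copies of one strategy.* Let $\bar R(s)$ be the expected payoff of the pure strategy $s$ when the opponent's traps are disabled. For a copy $\hat s$ of $s$, let $\pi(\hat s)$ be the probability that it is caught. A caught player receives zero, so
$$\bar R(s)-20\pi(\hat s)\le R(\hat s,Q)\le\bar R(s).\tag{7.4}$$
By Lemma 7.3(2), the integral of $\pi$ over tame copies is at most $\delta$. The same holds for the column player.

**Lemma 7.4.** *If $\delta$ is small enough, then $\lambda<2/5$ and $\mu<2/5$.*

*Proof.* We omit additive $O(\delta)$ terms. Write $\int_{tw}$ for the integral over pairs of a tame row copy and a wild column copy, and similarly $\int_{wt}$ and $\int_{ww}$. The wild copies contribute the following amounts to the two average regrets:
$$D_R=\lambda b_R-\int_{wt}R-\int_{ww}R,\qquad D_C=\mu b_C-\int_{tw}C-\int_{ww}C.$$

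By (7.4), the wild copies of a strategy earn no more than its tame copies, up to an error of total integral $O(\delta)$. So their average payoff is at most the payoff of the strategy itself, which is at most the best-response payoff. Thus $D_R,D_C\ge0$. From (7.3) we also obtain
$$D_R\ge\lambda(1-\mu)u-\int_{wt}R+\int_{ww}(20-R),\qquad D_C\ge\mu(1-\lambda)v-\int_{tw}C+\int_{ww}(20-C).\tag{7.5}$$

Both average regrets are at most $\gamma$. Bounding the contributions of the tame copies by (7.2) and (7.3) gives
$$\gamma\ge(1-\lambda)(1-\mu)G+\int_{tw}(20-R)+D_R,\tag{7.6}$$
$$\gamma\ge\int_{wt}(20-C)+D_C.\tag{7.7}$$

Add half of (7.6) to (7.7), replace $D_C$ by $D_C/4$, and apply (7.5). By (6.1), the combined integrands over $tw$ and $wt$ are nonnegative. The integrand over $ww$ is $(20-R)/2+(20-C)/4\ge5$. Hence
$$\tfrac32\gamma\ge\tfrac12\lambda(1-\mu)u+5\lambda\mu\ge\tfrac92\lambda .$$
This gives $\lambda\le\gamma/3+O(\delta)<2/5$.

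Next add half of (7.7) to (7.6), and replace $D_R$ by $D_R/4$. In the same way,
$$\tfrac32\gamma\ge(1-\lambda)\Big[(1-\mu)G+\tfrac12\mu v\Big]+\lambda\Big[\tfrac14(1-\mu)u+5\mu\Big].$$
The second bracket is at least $9/4$. The first bracket is affine in $\mu$. It equals $(3G+v)/5$ at $\mu=2/5$ and $v/2$ at $\mu=1$, and both values are at least $2$ by Lemma 4.2. So $\mu\ge2/5$ would give $\frac32\gamma\ge2-O(\delta)$, which contradicts $\gamma<6/5$. ∎

### 7.3 Proofs of the Main Results

*Proof of Theorem 1.1.* Divide the payoffs of the compressed game by $20$. An $\varepsilon$-WSNE of the result is a $\gamma$-WSNE $(P,Q)$ as in Section 7.2.

Let $\hat s$ be a tame copy of a supported row strategy, and let $i$ be its decoded strategy. By (7.4) and the well-supported condition,
$$R(\hat s,Q)\ge b_R-\gamma-20\pi(\hat s).$$
By (7.2),
$$R(\hat s,Q)\le20\mu+(1-\mu)R^0(i,q)+20\pi'(\hat s),$$
where $\pi'\ge0$ has integral at most $5\delta$ over the tame copies. Combining these with (7.3) gives
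$$(1-\mu)\big(u-R^0(i,q)\big)\le\gamma+20\pi(\hat s)+20\pi'(\hat s)+O(\delta).$$

By Lemma 7.4 and Markov's inequality, all but $O(\sqrt\delta)$ of the mass of $p$ lies on strategies with regret at most $\frac53\gamma+O(\sqrt\delta)$ in the line game. The same holds for $q$.

Delete the other strategies from $p$ and $q$, and renormalize. This changes every payoff by $O(\sqrt\delta)$. We obtain a well-supported equilibrium of the line game with error $\frac53\gamma+O(\sqrt\delta)$. Since $\gamma<6/5$, this error is less than $2$ for small $\delta$.

By Lemma 4.1, the support of $q$ contains an arc on a terminal edge. This edge belongs to $E^*$. The list $E^*$ is computed efficiently by Lemmas 7.3 and 7.2, and Lemma 5.1 turns its terminal edge into a solution. ∎

*Proof of Corollary 1.2.* An algorithm with running time $\mathcal T(n)$ would solve End-of-Line in time $(n\,\mathcal T(n))^{O(1)}$. Since $\log n=\Theta(\sqrt N\log N)$, we have $N=\Theta\big((\log n/\log\log n)^2\big)$. The hypothesis now gives the stated bound. ∎

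*Proof of Corollary 1.3.* We use the product symmetrization of Brown and von Neumann (1950). Given an $n\times n$ game $(R,C)$ with payoffs in $[0,1]$, define an $n^2\times n^2$ matrix by
$$A_{(i,j),(i',j')}=\tfrac12\big(R_{ij'}+C_{i'j}\big).$$
Take an $\varepsilon$-WSNE of $(A,A^\top)$. Let $P$ be the first marginal of the first player's strategy, and let $Q$ be the second marginal of the second player's strategy.

The regret of a pair $(i,j)$ is the average of two nonnegative regrets in $(R,C)$. So every $i$ in the support of $P$ has regret at most $2\varepsilon$ against $Q$. Likewise, every $j$ in the support of $Q$ has regret at most $2\varepsilon$ against $P$. Thus $(P,Q)$ is a $2\varepsilon$-WSNE, and Corollary 1.2 applies. ∎

## 8 Conclusion

Under ETH for $\mathsf{PPAD}$, the polynomial-time threshold for well-supported equilibria of bimatrix games lies between $0.06$ and $1/2$. Its exact value remains open.

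The proof shows where the lower bound could improve. The line game has gap $1/7$. Reserving the payoff $20$ for traps reduces this to $1/10$, and the wild mass costs a further factor of $3/5$. A better payoff table, or a cheaper way to force unpredictable indices, would raise the constant. It would also be useful to avoid the factor of two lost in symmetrization, and to obtain constants of similar size for ordinary approximate equilibria.
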